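# Label-Independent Active Learning versus Random Sampling: A Sharp Concentration Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free criteria for neural active learning, such as EV-GP, choose which points to label without looking at any label. We study when such rules can beat random sampling. We consider bounded losses, finitely many classes or Gaussian label noise, and targets that are smooth on average over the prior. Suppose that the inputs are concentrated, for example uniform on the sphere in $\mathbb R^d$ with a pool at most $e^{o(d)}$ times the budget. We prove that every label-independent selection of $n$ points, followed by any learner, is matched up to $o(1)$ in risk by a learner that sees $(1+o(1))n+1$ random labels. That learner knows the input distribution and may be inefficient. No infinite-width approximation is used. For classification with bounded inputs, we identify exactly how much concentration is needed for this conclusion to hold at all budgets. For infinitely wide fully connected networks with a non-polynomial Lipschitz activation, spherical inputs and polynomial budgets, we show that even the best subset of a subexponential pool reduces the variance over initializations by only a vanishing fraction. Lastly, for noiseless binary classification under a symmetric prior, an unlimited pool saves at most a logarithmic factor in labels, up to a factor of three in error.

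## 1. Introduction

Labels are often the most expensive ingredient in training a neural network (NN), and active learning tries to spend them on the most useful inputs. One attractive family of methods makes this choice before any label is seen. It includes diversity-based rules such as k-means++, and the *expected variance with Gaussian processes* (EV-GP) criterion of Hemachandra et al. (2023), which is computed from the neural tangent kernel (NTK). These rules need no training during selection and can issue all queries in one batch. EV-GP has two aims: (a) a small generalization error, and (b) a small variance of the trained NN over its random initialization.

However, the usual guarantees for such rules bound the error in terms of the criterion, or compare a greedy subset with an optimal one. Whether a rule is worth running depends on a different comparison, the one with *random sampling*. Here the evidence is mixed. Hemachandra et al. (2023) and Hacohen et al. (2022) report clear gains at small budgets, while Munjal et al. (2022) find that the gains of many active learning methods disappear under careful tuning. It is therefore natural to ask when *any* label-independent rule can help.

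We show that, for smooth targets, the answer is governed by concentration of measure. Choosing $n$ points from a pool of $N$ conveys at most $\log(eN/n)$ nats per point. If the inputs are concentrated, this information can move a point only a short distance, so the selected set is a small perturbation of a random sample (Sec. 3.1). If the choice ignores the labels, the perturbation is also independent of the target, and it changes the labels only slightly. A learner with random data can then simulate the whole active pipeline and repair the discrepancy with a few extra labels (Sec. 3.2).

This gives our main result, Theorem 3.2. On concentrated inputs, with smooth targets and a bounded loss, label-independent selection saves only a vanishing fraction of labels, up to a vanishing additive error in risk. The result holds for every budget and every learner, including finite NNs that learn features. For mixtures of concentrated clusters, selection can do no better than allocating labels among the clusters. For classification with bounded inputs, our concentration condition is also necessary (Sec. 3.3). For noiseless binary labels under a symmetric prior, we bound the savings even with an unlimited pool and arbitrarily small error (Sec. 3.4).

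We then turn to aim (b) for infinitely wide NNs with a bounded NTK (Sec. 4). There we keep the learner and the budget fixed, and we allow the selection to depend on the labels. We bound how far the best subset of the pool can lower the initialization variance, and show that the bound has the exact order for a strongly regularized linear model.

## 2. Problem Setup and Background

The unlabelled pool $\mathcal X_U=(x_1,\dots,x_N)$ is drawn i.i.d. from a distribution $\mu$ on a Euclidean space. A target $f$ is drawn from a prior, independently of the pool. It assigns a label distribution $P_{f,x}$ to each input $x$, and labels are independent given the target and the inputs. All spaces are standard Borel, all maps are measurable, and logarithms are natural.

A *label-independent pipeline* with budget $n\le N$ has two parts.

- A random element $\Omega$, independent of the target and of the label noise. It contains the pool, an $n$-subset $I\subset\{1,\dots,N\}$, and all other randomness, such as the initialization of an NN.
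- A learner $\mathcal A$, which maps $\Omega$ and any vector of $n$ labels to a predictor.

We write $X=(x_i)_{i\in I}$ for the selected inputs and $Y$ for their labels. For a loss $\ell$ with values in $[0,1]$, the risk of the pipeline is
$$R_{\rm sel}=\mathbb E\,\ell\big(\mathcal A(\Omega,Y)(x),\,y\big),$$
where $x\sim\mu$ and $y\sim P_{f,x}$ form a fresh example. The pipeline may know $\mu$ and the prior, and its computation is unrestricted. EV-GP with a fixed architecture, followed by any training procedure, is such a pipeline.

### 2.1. Smooth Targets

**Assumption 2.1.** There is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that one of the following holds for all $x,x'$ in the support of $\mu$.

- **(C)** There are $k\ge2$ classes, and $\mathbb E_f\,\mathrm{TV}(P_{f,x},P_{f,x'})\le\omega(\|x-x'\|^2)$.
- **(R)** $P_{f,x}=\mathcal N(f(x),\sigma_y^2)$ with $\sigma_y>0$, and $\mathbb E_f(f(x)-f(x'))^2\le\omega(\|x-x'\|^2)$.

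Smoothness is required only on average over the prior. A uniformly random homogeneous halfspace on the unit sphere has noiseless, discontinuous labels, yet satisfies (C) with $\omega(s)=\sqrt s/2$.

As another example, take a fully connected NN with $L$ hidden layers, a Lipschitz activation $\phi$ and independent $\mathcal N(0,\sigma_W^2)$ weights, with each hidden layer divided by the square root of its width. By induction over the layers, it satisfies (R) at every width with $\omega(s)=\sigma_W^2(\sigma_W\operatorname{Lip}\phi)^{2L}s$.

### 2.2. Neural Tangent Kernels

Let $\Theta$ be the NTK of an infinitely wide NN, and let $\mathcal K$ be the covariance of its output at initialization (Jacot et al., 2018; Lee et al., 2019). For fully connected NNs, $\Theta-\mathcal K$ is positive semidefinite, which we write as $\mathcal K\preceq\Theta$.

Consider training to convergence on the squared loss, with a penalty $\lambda\ge0$ on the distance from initialization (He et al., 2020). Put $w=(\Theta_X+\lambda I)^{+}\Theta_{Xx}$. The variance of the trained output over initializations, and its Gaussian process (GP) surrogate, are
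$$\sigma^2_{\rm NN}(x|X)=\mathcal K(x,x)-2w^\top\mathcal K_{Xx}+w^\top\mathcal K_Xw,\qquad
\sigma^2_{\rm NTKGP}(x|X)=\Theta(x,x)-w^\top\Theta_{Xx}.$$
We write $V_{\rm NN}(X)$ and $V_{\rm GP}(X)$ for their averages over $x\sim\mu$. At $\lambda=0$ these are the two variances studied by Hemachandra et al. (2023). EV-GP greedily minimizes an empirical version of $V_{\rm GP}$.

### 2.3. Concentration of Measure

Let $W_2^2(\nu,\mu)$ be the least value of $\mathbb E\|x-x'\|^2$ over couplings of $\nu$ and $\mu$.

**Assumption 2.2.** There are $a\ge0$ and $b>0$ such that, for every probability measure $\nu$,
$$W_2^2(\nu,\mu)\le a+b\,\mathrm{KL}(\nu\|\mu).\tag{1}$$

The pool enters our bounds through the single number
$$\eta=a+b\log(eN/n).\tag{2}$$

Inequality (1) holds with $a=0$ in the following cases.

- For the uniform distribution on $\mathbb S^{d-1}$ with $d\ge3$, we have $b=2/(d-2)$ (Otto & Villani, 2000).
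- For the image of a standard Gaussian under an $L_0$-Lipschitz map, we have $b=2L_0^2$ (Talagrand, 1996). This covers $\mathcal N(0,\Sigma)$ with $b=2\|\Sigma\|$, and the outputs of Lipschitz generative networks (cf. Seddik et al., 2020).

On the sphere, therefore, $\eta\to0$ whenever $\log(N/n)=o(d)$.

## 3. Limits of Label-Independent Active Learning

In this section, we first couple the selected set to a random sample (Sec. 3.1). We then turn the coupling into a guarantee on the generalization error (Sec. 3.2), show that concentration is necessary (Sec. 3.3), and treat unlimited pools (Sec. 3.4).

### 3.1. Selected Data Are Perturbed Random Data

**Lemma 3.1.** *Under Assumption 2.2, let $I$ be any random $n$-subset of the pool indices. Using only $(I,X)$ and fresh randomness, one can generate $X'=(x'_i)_{i\in I}$ with law $\mu^{\otimes n}$ such that*
$$\frac1n\,\mathbb E\sum_{i\in I}\|x_i-x_i'\|^2\le\eta .$$

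The lemma places no restriction on how $I$ is chosen. It is proved in App. A.

### 3.2. Connection with Generalization Error

Close inputs do not by themselves give close risks, because the learner may be unstable. Our main theorem needs no stability.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold, and let $t>0$ satisfy $t\ge\omega(\eta)$.*

- *In case (C), suppose $t\le1/2$ and put $\beta=t\log(ek/t)$.*
- *In case (R), suppose $t\le\sigma_y^2$ and put $\beta=\sqrt t/\sigma_y$.*

*For every label-independent pipeline with budget $n$, every integer $m\ge1$ and every $\zeta>0$, there is a learner that sees $n+m$ i.i.d. labelled examples and has risk*
$$R_{\rm rand}\le(1+\zeta)\,R_{\rm sel}+\Big(1+\frac1\zeta\Big)\frac{\beta n}{m}.\tag{3}$$
*This learner is built from the pipeline, $\mu$, $\ell$ and the numerical parameters above. The same learner works for every prior that satisfies Assumption 2.1 with the given $\omega$.*

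For $\beta\le1$, the choice $\zeta=\beta^{1/3}$ and $m=\lceil\beta^{1/3}n\rceil$ gives
$$R_{\rm rand}\le R_{\rm sel}+3\beta^{1/3}\quad\text{with}\quad n+\lceil\beta^{1/3}n\rceil\ \text{random labels}.\tag{4}$$

Fix $k$ or $\sigma_y$, and fix a modulus with $\omega(0+)=0$. Then $\beta\to0$ as $\eta\to0$, uniformly in the budget, the prior and the learner. In particular, on the sphere, a pool of size $ne^{o(d)}$ saves only a vanishing fraction of labels, up to a vanishing additive error in risk. In case (R), this asymptotic conclusion also holds for the unbounded squared loss if $\mathbb Ey^4$ stays bounded (App. B.3).

To sketch the proof, we run Lemma 3.1 backwards. Given its random inputs $X'$, the learner draws a virtual pool and selection $\Omega$ from the coupling. It lacks the labels $Y$ of the virtual selection, but it can describe them from its own labels at a cost of $\beta n$ nats. It therefore runs $\mathcal A$ on all candidate label vectors and uses $m$ further examples to choose among the resulting predictors. The full proof is in App. B.

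On the sphere, the prior can be removed. Let $\mathcal F_\Lambda$ consist of the functions $x\mapsto g(\sqrt d\,x)$ with $g:\mathbb R^d\to\mathbb R$ being $\Lambda$-Lipschitz. This class contains all NNs on standardized inputs, of any width and depth, whose activations are 1-Lipschitz and whose spectral norms have product at most $\Lambda$. We write $R(f)$ for the risk at a fixed target.

**Corollary 3.3.** *Let $\mu$ be uniform on $\mathbb S^{d-1}$ with $d\ge3$. In case (R), consider targets in $\mathcal F_\Lambda$ and put $t=4\Lambda^2\eta$. In case (C), consider targets whose class probabilities lie in $\mathcal F_\Lambda$ and put $t=k\Lambda\sqrt\eta$. Let $t$ meet the size condition of Theorem 3.2. For every label-independent pipeline, $m\ge1$ and $\zeta>0$, one learner with $n+m$ i.i.d. examples satisfies, for every such target,*
$$R_{\rm rand}(f)\le(1+\zeta)\,\mathbb E_U R_{\rm sel}(f\circ U)+(1+1/\zeta)\,\beta n/m,$$
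*where $U$ is a uniformly random orthogonal matrix.*

Hence (3) holds for the minimax risks over any rotation-invariant subclass. It holds target by target for rotation-equivariant pipelines, such as EV-GP followed by gradient descent on a fully connected NN with Gaussian initialization.

Real data are often clustered, and are then not concentrated. The theorem identifies what selection can exploit in this case.

**Corollary 3.4.** *Let $\mu=\sum_cp_c\mu_c$ be a finite or countable mixture in which every $\mu_c$ satisfies (1). Under the remaining hypotheses of Theorem 3.2, the bound (3) is attained by a stratified learner. It chooses $n$ cluster indices before seeing any data, receives one fresh labelled example from each chosen cluster, and receives $m$ labelled examples from $\mu$.*

When $\beta$ is small, allocating labels among clusters is thus essentially the only available gain.

Label-independence cannot be dropped from Theorem 3.2. Homogeneous halfspaces on the sphere need $\Omega(d/\varepsilon)$ random labels to reach error $\varepsilon$ (Long, 1995). For fixed $\varepsilon$ and large $d$, $O(d\log(1/\varepsilon))$ adaptive labels from a polynomial pool suffice (Balcan & Long, 2013).

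### 3.3. Concentration Is Necessary

The concentration function of $\mu$ is
$$\alpha_\mu(r)=\sup_{B:\ \mu(B)\ge1/2}\mu\{x:\operatorname{dist}(x,B)\ge r\}.$$

Let $(\mu_d)$ be any sequence of distributions supported in Euclidean unit balls, and let $M_d\ge2$. We use the 0–1 loss, and write $R^*(j)$ for the least risk attainable under the prior from $j$ i.i.d. examples. Define
$$\Delta_d(C,L,k,\delta)=\sup\big\{R^*(n+\lceil\delta n\rceil)-R_{\rm sel}\big\}.$$
The supremum is over all $n\le N\le nM_d^C$, all $k$-class priors satisfying (C) with $\omega(s)=L\sqrt s$, and all label-independent pipelines. It measures the largest advantage that survives when random sampling receives a fraction $\delta$ of extra labels.

**Theorem 3.5.** *The following are equivalent.*

1. *For all $C,L,\delta>0$ and $k\ge2$, $\ \limsup_{d\to\infty}\Delta_d(C,L,k,\delta)\le0$.*
2. *For every $r>0$, $\ \log(1/\alpha_{\mu_d}(r))\,/\log M_d\to\infty$.*

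For pools proportional to the budget ($M_d=2$), the condition says that $(\mu_d)$ is a Lévy family. For polynomially larger pools ($M_d=d$), it asks for superpolynomial concentration. On the sphere, it says exactly that $\log M_d=o(d)$.

The proof is in App. C. Its necessity half uses a budget of one label. Theorem 4.3 gives a separate example on the sphere, with squared loss and budget $n=d$, in which exponential pools help.

### 3.4. Unlimited Pools and Small Errors

The additive term in (3) makes Theorem 3.2 uninformative at very small risks. Under symmetry, a variant of the simulation covers this regime, with no assumption on smoothness, dimension or pool size.

**Theorem 3.6.** *Let a compact group act continuously and transitively on the input space, and let $\mu$ be the invariant probability measure. Let labels be binary and noiseless, and let the prior be invariant under the group. Suppose that a procedure queries $n$ arbitrary inputs, chosen independently of the target, and has 0–1 risk at most $\varepsilon\in(0,1/2]$. Then there is a learner with risk at most $3\varepsilon$ that sees at most $10\,n\log(e/\varepsilon)$ i.i.d. examples. The logarithm cannot be removed in general.*

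In this setting, label-independent selection cannot improve the exponent of a power-law learning curve. The proof is in App. D.

## 4. Limits of Initialization-Robust Active Learning

The learner in Theorem 3.2 differs from the one in the pipeline. For infinitely wide NNs, we can keep both the learner and the budget fixed, and we can cover every selection rule. Let $X'\sim\mu^{\otimes n}$. For $\gamma>0$, let $p_\gamma$ be the expected fraction of eigenvalues of $\Theta_{X'}+\lambda I$ that are smaller than $\gamma$.

**Theorem 4.1.** *Let Assumption 2.2 hold, and let $\mathcal K\preceq\Theta$ be continuous positive semidefinite kernels. Suppose that, on the support of $\mu$,*
$$\Theta(x,x)\le\Theta_0,\qquad \Theta(x,x)+\Theta(x',x')-2\Theta(x,x')\le\omega(\|x-x'\|^2),$$
*with $\omega$ concave and nondecreasing. Then for $V\in\{V_{\rm NN},V_{\rm GP}\}$, every $\lambda\ge0$ and every $\gamma>0$,*
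$$\mathbb E\min_{|I|=n}V\big((x_i)_{i\in I}\big)\ \ge\ \mathbb E\,V(X')-\sqrt{8\,\Theta_0(\Theta_0+\lambda)\big(p_\gamma+\omega(\eta)/\gamma\big)}.$$

When $\lambda>0$, we may take $\gamma=\lambda$ and $p_\gamma=0$. The minimum includes subsets chosen with knowledge of all labels. The bound therefore also applies to sets selected by the model-selection variant of EV-GP, for each fixed candidate architecture.

The proof (App. E) writes both variances as convex functions of an orthogonal projection, and bounds their gradient at the random design. This is why only the random design needs to be well conditioned.

**Corollary 4.2.** *Let $\mu$ be uniform on $\mathbb S^{d-1}$. Let $\Theta=\sum_j\theta_j\langle x,x'\rangle^j$ and $\mathcal K=\sum_j\kappa_j\langle x,x'\rangle^j$ have coefficients independent of $d$. Suppose that $0\le\kappa_j\le\theta_j$, that $\sum_j\theta_j<\infty$, and that infinitely many $\kappa_j$ are positive. Fix $\lambda\ge0$ and $A>0$. If $n\le d^A$ and $\log(N/n)=o(d)$, then for $V\in\{V_{\rm NN},V_{\rm GP}\}$,*
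$$\frac{\mathbb E\min_{|I|=n}V((x_i)_{i\in I})}{\mathbb E\,V(X')}\longrightarrow1\qquad(d\to\infty).$$

The kernel hypotheses hold for fully connected NNs of fixed depth with a non-polynomial Lipschitz activation, such as ReLU (Daniely et al., 2016). The interpolating case $\lambda=0$ is included.

Our last result shows that the dependence on the pool size is sharp.

**Theorem 4.3.** *There are absolute constants $c,\lambda_0>0$ with the following property. Let $\mu$ be uniform on $\mathbb S^{d-1}$ with $d\ge4$ even, let $\Theta=\mathcal K=\langle x,x'\rangle$, and let $\lambda\ge\lambda_0$. Let $n=d$ and $N=Md$ for an integer $2\le M\le e^d$. Then a label-independent rule achieves, for both $V=V_{\rm NN}$ and $V=V_{\rm GP}$,*
$$\mathbb E\,V(X)\le\mathbb E\,V(X')-\frac{c}{\lambda^2}\sqrt{\frac{\log M}{d}}.$$

Together with Theorem 4.1, this shows that the best possible gain in this example has order $\sqrt{\log M/d}$ for fixed $\lambda$.

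Here $V_{\rm GP}$ is also the Bayes squared error for a standard Gaussian linear target with noise variance $\lambda$. One extra label lowers it by at most $1/d$. An exponential pool therefore does save a constant fraction of labels. The proof is in App. F.

## 5. Related Works

Classical comparisons of chosen and random examples concern worst-case distributions (Eisenberg & Rivest, 1990) or pass through metric entropy (Benedek & Itai, 1991; Kulkarni et al., 1993). The entropy route leaves a gap of at least $1/\varepsilon$ between the two label complexities.

The closest recent works study particular models or particular families of rules. Cui et al. (2019) use the replica method to compute large deviations over subsets of a Gaussian pool for a perceptron, with the selection allowed to depend on the labels. Sorscher et al. (2022) and Kolossov et al. (2024) find gains from selection guided by a surrogate that is correlated with the target. Ayed & Hayou (2023) prove no-free-lunch theorems for score-based pruning with abundant data. Sugiyama & Uchida (2026) derive finite-blocklength lower bounds for pool-based selection with a given learner. Sharma (2026) studies when pools can replace membership queries for halfspaces. To our knowledge, no earlier result gives a label ratio of $1+o(1)$ for arbitrary label-independent pipelines, or characterizes when this ratio holds.

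Several ingredients of our proofs are known. Bounding selection bias by the entropy of the selected index follows Russo & Zou (2016), and the coupling argument is that of Marton (1996) and Talagrand (1996). Mahloujifar et al. (2019) use concentration of training sets to construct poisoning attacks. Our bound on the cost of the virtual labels is related to the Wasserstein continuity of entropy (Polyanskiy & Wu, 2016). Running a learner on many labellings and then validating appears in Hopkins et al. (2022). The aggregation rules are those of Freund & Schapire (1997) and Barron (1987), and the sampling estimate in App. E is of the kind used by Frieze et al. (2004).

## 6. Conclusion

For smooth targets and concentrated inputs, label-independent selection saves only a vanishing fraction of labels at fixed accuracy. For classification with bounded inputs, concentration is exactly the condition under which this holds at all budgets. For infinitely wide NNs, the same mechanism limits what any selection can do for initialization robustness.

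Our bounds are informative only when $\eta$ is small, so they do not contradict gains observed on low-dimensional or clustered data. The learner in Theorem 3.2 needs to know $\mu$ and may take exponential time, so selection could still offer computational savings. It would be interesting to know whether it does, and whether the exponent $1/3$ in (4) can be improved.

## A. Proof of Lemma 3.1

We prove a more general form, which is needed for Corollary 3.4. Let the pool points be independent with laws $\mu_1,\dots,\mu_N$, each satisfying (1). We construct $X'$ so that its law given $I$ is $\mu_I=\bigotimes_{i\in I}\mu_i$.

Fix a set $S$ with $p_S=\mathbb P(I=S)>0$, and let $\nu_S$ be the law of $X$ given $I=S$. Since $\nu_S\le\mu_S/p_S$, we have
$$\mathrm{KL}(\nu_S\|\mu_S)\le\log(1/p_S).$$

Couple $\nu_S$ and $\mu_S$ one coordinate at a time. Given the earlier pairs, draw $(x_i,x_i')$ from an optimal coupling of $\nu_S(\cdot\mid x_{<i})$ and $\mu_i$. Optimal couplings can be chosen measurably (Villani, 2009, Cor. 5.22). The two resulting vectors have laws $\nu_S$ and $\mu_S$. By (1) and the chain rule for relative entropy,
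$$\mathbb E\Big[\sum_{i\in S}\|x_i-x_i'\|^2\,\Big|\,I=S\Big]\le na+b\,\mathrm{KL}(\nu_S\|\mu_S)\le na+b\log(1/p_S).$$

Averaging over $S$ gives the claimed bound, because
$$\sum_Sp_S\log(1/p_S)\le\log\binom Nn\le n\log(eN/n).$$
Finally, given the actual $(I,X)$, draw $X'$ from the conditional law in this coupling. ∎

## B. Proof of Theorem 3.2 and Its Corollaries

### B.1. Aggregation

For a fixed target, write $R_f(g)$ for the risk of a predictor $g$. The following is the standard guarantee for exponential weights.

**Lemma B.1.** *Let $(g_v)$ be a family of predictors, let $\pi$ be a distribution on the indices $v$, and let $\zeta>0$. From $m$ i.i.d. labelled examples, one can produce a random predictor $\hat g$ such that, for every target $f$ and every distribution $Q$ not depending on these examples,*
$$\mathbb E R_f(\hat g)\le(1+\zeta)\int R_f(g_v)\,dQ(v)+\Big(1+\frac1\zeta\Big)\frac{\mathrm{KL}(Q\|\pi)}{m}.$$

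*Proof.* Let $\ell_j(v)$ be the loss of $g_v$ on example $j$. Put $\varrho=\log(1+\zeta)$, and let $d\pi_j\propto e^{-\varrho\sum_{i<j}\ell_i}\,d\pi$. Draw $J$ uniformly from $\{1,\dots,m\}$, draw $v\sim\pi_J$, and output $g_v$.

By convexity, $e^{-\varrho u}\le1-\frac{\zeta}{1+\zeta}u$ on $[0,1]$. Hence
$$\log\int e^{-\varrho\sum_j\ell_j}\,d\pi=\sum_j\log\int e^{-\varrho\ell_j}\,d\pi_j\le-\frac{\zeta}{1+\zeta}\sum_j\int\ell_j\,d\pi_j .$$
By the Donsker–Varadhan inequality, the left side is at least $-\varrho\int\sum_j\ell_j\,dQ-\mathrm{KL}(Q\|\pi)$.

Since $\pi_j$ is independent of example $j$, we have $\mathbb E\sum_j\int\ell_j\,d\pi_j=m\,\mathbb ER_f(\hat g)$. Taking expectations and using $\varrho\le\zeta$ finishes the proof. ∎

### B.2. The Simulation

We work in the generality of App. A, with test inputs and the $m$ extra inputs drawn from $\mu$. That appendix gives a joint law for $(\Omega,X')$ which does not involve the target. The learner proceeds as follows.

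1. It draws $I$ from its marginal law and receives $X'\sim\mu_I$ with labels $Y'$. When all $\mu_i$ equal $\mu$, these are simply $n$ i.i.d. examples.
2. It draws $\Omega$ from its conditional law given $(I,X')$.
3. It forms a distribution $\pi$ on label vectors, defined below from $Y'$.
4. It applies Lemma B.1 to the predictors $g_v=\mathcal A(\Omega,v)$, using the $m$ extra examples.

The pair $(\Omega,X')$ so obtained has the joint law above and is independent of $f$. By this independence, Jensen's inequality and Lemma 3.1,
$$\frac1n\sum_{i\in I}\mathbb E\,D_f(x_i,x_i')\le\frac1n\,\mathbb E\sum_{i\in I}\omega(\|x_i-x_i'\|^2)\le\omega(\eta)\le t.\tag{5}$$
Here $D_f$ is the total variation distance between the label distributions in case (C), and $(f(x)-f(x'))^2$ in case (R). The expectation is understood to include the random set $I$.

For the analysis only, we introduce labels $Y$ for the virtual selection. Given $(f,\Omega,X')$, they have the correct law $\bigotimes_{i\in I}P_{f,x_i}$, and they are coupled to $Y'$ as described below. Let $Q$ be the law of $Y$ given $(f,\Omega,X',Y')$. The triple $(f,\Omega,Y)$ has the same law as in the pipeline, so
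$$\mathbb E\int R_f(g_v)\,dQ(v)=R_{\rm sel}.$$
By Lemma B.1, applied conditionally on $(f,\Omega,X',Y')$, it remains to show that $\mathbb E\,\mathrm{KL}(Q\|\pi)\le\beta n$.

**Case (C).** Couple each $y_i$ maximally with $y_i'$, independently over $i$. By (5), the expected number of indices with $y_i\ne y_i'$ is at most $tn$.

Let $\pi$ be the product distribution that keeps each $y_i'$ with probability $1-t$ and otherwise picks one of the other $k-1$ classes uniformly. As $t\le1/2$, the quantity $-\log\pi(Y)$ is a nondecreasing affine function of the number of disagreements. Therefore
$$\mathbb E\,\mathrm{KL}(Q\|\pi)\le\mathbb E[-\log\pi(Y)]\le n\Big[t\log\frac{k-1}{t}+(1-t)\log\frac1{1-t}\Big]\le nt\log\frac{ek}t .$$

**Case (R).** Write $Y'=f(X')+\xi'$, and let $\xi''$ be an independent copy of the noise vector $\xi'$. With $u=\sqrt t/\sigma_y\in(0,1]$, put
$$Y=f(X)+(1-u)\,\xi'+\sqrt{u(2-u)}\;\xi''.$$
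The noise in $Y$ has law $\mathcal N(0,\sigma_y^2I)$, as required. With $\tau=u(2-u)\sigma_y^2\ge u\sigma_y^2$, we have
$$Q=\mathcal N\big(f(X)+(1-u)\xi',\,\tau I\big).$$

Take $\pi=\mathcal N(Y',\tau I)$. The means of $Q$ and $\pi$ differ by $f(X)-f(X')-u\xi'$. The noise $\xi'$ is centered and independent of $(f,X,X')$, so (5) gives
$$\mathbb E\,\mathrm{KL}(Q\|\pi)\le\frac{n(t+u^2\sigma_y^2)}{2u\sigma_y^2}=nu=\beta n .$$

In both cases the learner has not used the prior. This proves Theorem 3.2. ∎

### B.3. Squared Loss

Suppose that $\mathbb Ey^4\le H^4$ and $\beta\to0$. Let $E_{\rm sel}$ be the mean squared error of the pipeline. We may assume $E_{\rm sel}\le H^2$, since otherwise the zero predictor is better.

Let $c_T$ clip to $[-T,T]$. Apply (3) to the loss $(c_T\hat y-c_Ty)^2/(4T^2)$, with $\zeta$ and $m$ as in (4). This gives
$$\mathbb E(c_T\hat y-c_Ty)^2\le(1+\beta^{1/3})E_{\rm sel}+8T^2\beta^{1/3}.$$
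Also $|y-c_Ty|\le y^2/(4T)$, so $\|y-c_Ty\|_{L^2}\le H^2/(4T)$. With $T=\beta^{-1/12}$, the triangle inequality shows that the clipped predictor has mean squared error at most $E_{\rm sel}+o(1)$.

### B.4. Proof of Corollary 3.3

Let $f\in\mathcal F_\Lambda$. Its spherical gradient exists almost everywhere and has norm at most $\Lambda\sqrt d$. Let $z(s)$, for $0\le s\le\vartheta$, be a unit-speed shortest geodesic from $x$ to $x'$, so that $\vartheta\le\frac\pi2\|x-x'\|$.

For each $s$, the point $Uz(s)$ is uniform on the sphere. Given this point, $U\dot z(s)$ is a uniform unit vector in the $(d-1)$-dimensional tangent space. By Cauchy–Schwarz and Fubini,
$$\mathbb E_U\big(f(Ux)-f(Ux')\big)^2\le\vartheta^2\,\frac{\Lambda^2d}{d-1}\le4\Lambda^2\|x-x'\|^2 .$$
So the prior $f\circ U$ satisfies (R) with $\omega(s)=4\Lambda^2s$. Applying the same bound to each class probability gives (C) with $\omega(s)=k\Lambda\sqrt s$.

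Let $\mathcal B$ be the learner of Theorem 3.2, which is the same for all these priors. Given data from $f$, draw $U$, pass the pairs $(U^{-1}x_i,y_i)$ to $\mathcal B$, and compose its output with $U^{-1}$. These pairs are i.i.d. examples from $f\circ U$. The resulting risk at $f$ therefore equals the risk of $\mathcal B$ under the prior $f\circ U$, and (3) applies. ∎

### B.5. Proof of Corollary 3.4

Generate the pool by drawing cluster indices $c_1,\dots,c_N$ and then $x_i\sim\mu_{c_i}$. Given the indices, the points are independent and their laws satisfy (1). The learner first draws the indices and then runs App. B.2 conditionally on them. Its first step is the stated stratified sampling. Inequality (3) holds for each value of the indices, and averaging over them finishes the proof. ∎

## C. Proof of Theorem 3.5

### C.1. Sufficiency

Let $\mu$ be supported in the unit ball, and let $\alpha\in(0,1)$ satisfy $\alpha\ge\alpha_\mu(r)$. We first derive (1). Let $\nu\ll\mu$, and let $\varphi$ be 1-Lipschitz with $\mu$-median zero. Then $|\varphi|\le2$ on the ball, and each of the sets $\{\varphi\ge r\}$ and $\{\varphi\le-r\}$ has $\mu$-measure at most $\alpha$.

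By data processing, every event $E$ with $\mu(E)\le\alpha$ satisfies
$$\nu(E)\le\frac{\mathrm{KL}(\nu\|\mu)+\log2}{\log(1/\alpha)}.$$
Consequently,
$$\int\varphi\,d\nu-\int\varphi\,d\mu\le2r+2\alpha+2\,\frac{\mathrm{KL}(\nu\|\mu)+\log2}{\log(1/\alpha)}.$$

By Kantorovich duality, the right side bounds $W_1(\nu,\mu)$. On the unit ball $W_2^2\le2W_1$, and $\alpha\log(1/\alpha)\le1$. Hence (1) holds with
$$a=4r+\frac8{\log(1/\alpha)},\qquad b=\frac4{\log(1/\alpha)}.$$

Now assume condition 2 and fix $r$. For $N\le nM_d^C$ we obtain
$$\eta\le4r+\frac{4(3+C\log M_d)}{\log(1/\alpha)}.$$
Take $\alpha=\alpha_{\mu_d}(r)$, or a sufficiently small positive $\alpha$ if this is zero. Then $\eta\le5r$ for all large $d$.

For small $r$, Theorem 3.2 applies with $t=L\sqrt{5r}$ and $m=\lceil\delta n\rceil$. It gives
$$\limsup_d\Delta_d\le\zeta+(1+1/\zeta)\,\frac{t\log(ek/t)}{\delta}.$$
Letting $r\to0$ and then $\zeta\to0$ proves condition 1.

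### C.2. Necessity

Suppose that condition 2 fails. Since $M_d\ge2$, there are $r,C>0$ such that $\alpha_{\mu_d}(r)\ge2M_d^{-C}$ for infinitely many $d$. For each such $d$, choose $B$ with $\mu_d(B)\ge1/2$ such that the set $A=\{x:\operatorname{dist}(x,B)\ge r\}$ has measure at least $M_d^{-C}$.

Let the target be a uniform sign $s\in\{\pm1\}$. At input $x$, the label is $-s$ with probability
$$q(x)=\tfrac14\big(1-\operatorname{dist}(x,B)/r\big)_+,$$
and is $s$ otherwise. This prior satisfies (C) with $L=1/(4r)$. Put $\bar q=\int q\,d\mu_d$.

Take $n=1$ and $N=\lfloor M_d^{C+3}\rfloor$. Then $N\mu_d(A)\ge7$, so the pool meets $A$ with probability at least $1-e^{-7}$. The pipeline queries a point of $A$ if there is one, and predicts the returned label everywhere. Labels on $A$ equal $s$, so
$$R_{\rm sel}\le\bar q+e^{-7}.$$

Now consider any learner with two random examples. With probability at least $1/4$, both inputs lie in $B$. In that event each sign has posterior probability at least $1/10$. Predicting $-s$ instead of $s$ at $x$ costs $1-2q(x)\ge1/2$ in risk. Hence
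$$R^*(2)\ge\bar q+\tfrac1{80}.$$

Thus $\Delta_d(C+3,1/(4r),2,1)\ge1/80-e^{-7}>0.01$ for infinitely many $d$, and condition 1 fails. ∎

## D. Proof of Theorem 3.6

**Symmetrization.** Draw a Haar-random group element $U$. Query $Ux_i$ in place of $x_i$, and compose the output with $U^{-1}$. By invariance, the risk is unchanged. We may therefore assume that each queried input has marginal law $\mu$. As before, $\Omega$ denotes the queries and all internal randomness, and $\mathcal A$ denotes the learner. Put $H=\varepsilon\log(e/\varepsilon)$.

**Stages.** We build probabilistic predictors $p_s(y|x)$ from i.i.d. examples. Let $L_s=\mathbb E[-\log p_s(f(x)|x)]$ be their expected log-losses. We start from $p_0=1/2$, so $L_0=\log2$.

Given $p_s$, simulate a fresh $\Omega$ with queries $X=(x_1,\dots,x_n)$, and define
$$\pi(v)=\prod_{i=1}^np_s(v_i|x_i)$$
on label vectors $v$. Each $x_i$ has law $\mu$ and is independent of $(f,p_s)$. Hence
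$$\mathbb E[-\log\pi(f(X))]=nL_s.\tag{6}$$

Let $q_v(\cdot|x)$ give probability $1-\varepsilon$ to the label $\mathcal A(\Omega,v)(x)$. The procedure has risk at most $\varepsilon\le1/2$. So the expected log-loss of $q_{f(X)}$ is at most the binary entropy of $\varepsilon$, which is at most $H$.

Take $2n$ fresh examples $(z_j,f(z_j))$. Let $\bar q_j$ be the mixture of the $q_v$ under the posterior formed from $\pi$ and the first $j-1$ of these examples. By the chain rule,
$$\sum_j-\log\bar q_j(f(z_j)|z_j)=-\log\sum_v\pi(v)\prod_jq_v(f(z_j)|z_j)\le-\log\pi(f(X))+\sum_j-\log q_{f(X)}(f(z_j)|z_j).$$
Let $p_{s+1}$ be the average of the $\bar q_j$. Each $\bar q_j$ is independent of $z_j$, so Jensen's inequality and (6) give
$$L_{s+1}\le H+L_s/2 .$$
After $s=\lceil\log_2(1/\varepsilon)\rceil$ stages, $L_s\le2H+\varepsilon\le3H$.

**Final step.** Simulate one more $\Omega$ and form $\pi$ from $p_s$. Apply Lemma B.1 to the predictors $\mathcal A(\Omega,v)$, with $\zeta=1$, $m=\lceil6n\log(e/\varepsilon)\rceil$, and $Q$ the point mass at $f(X)$. By (6), the risk is at most
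$$2\varepsilon+6nH/m\le3\varepsilon .$$
The total number of examples is $2ns+m\le10\,n\log(e/\varepsilon)$.

**Tightness.** Let the input space be the cyclic group with $n\ge2$ elements, and let the target be a uniformly random labelling. Querying every point gives zero risk. With $j$ random examples, the least risk is $\frac12(1-1/n)^j$. For $\varepsilon<1/6$, this is at most $3\varepsilon$ only if $j\ge(n-1)\log(1/(6\varepsilon))$. ∎

## E. Proofs of Theorem 4.1 and Corollary 4.2

### E.1. Proof of Theorem 4.1

Let $I$ be a minimizing subset, and couple $X$ with $X'$ by Lemma 3.1. Index both vectors by $1,\dots,n$. Let $\Phi$ be the feature map of $\Theta$ into its reproducing kernel Hilbert space $\mathcal H$. Put $T=\mathbb E_{x\sim\mu}\,\Phi(x)\otimes\Phi(x)$, so that $\operatorname{tr}T\le\Theta_0$.

**The variances as projections.** Work in $\mathcal H\oplus\mathbb R^n$, and extend $T$ by zero. Let $\Psi$ be the operator from $\mathbb R^n$ with columns $(\Phi(x_i),\sqrt\lambda\,e_i)$. Let $\Pi$ be the orthogonal projection onto its range, and let $P=\mathrm{Id}-\Pi$. Define $\Psi',\Pi',P'$ from $X'$ in the same way. The normal equations give
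$$P\,(\Phi(x),0)=\Big(\Phi(x)-\sum_iw_i\Phi(x_i),\ -\sqrt\lambda\,w\Big).$$
The squared norm of this vector is $\sigma^2_{\rm NTKGP}(x|X)$.

Since $\mathcal K\preceq\Theta$, we can write $\mathcal K(x,x')=\langle\Phi(x),C\Phi(x')\rangle$ with $0\preceq C\preceq\mathrm{Id}$. Both variances thus have the form
$$V(X)=\|C^{1/2}PT^{1/2}\|_{\rm HS}^2 ,$$
where $C$ is extended by zero for $V_{\rm NN}$ and is replaced by the identity for $V_{\rm GP}$. Expanding the square around $P'$ gives
$$V(X)\ge V(X')+2\operatorname{tr}\big(TP'C(P-P')\big)\ge V(X')-2\,\|P'T\|_{\rm HS}\,\|\Pi-\Pi'\|_{\rm HS}.\tag{7}$$

**The first factor.** Let $u$ be a unit eigenvector of $T$ with eigenvalue $\tau>0$. Put $c_i=\langle u,\Phi(x_i')\rangle/(n\tau)$. The vectors $c_i\Phi(x_i')$ are i.i.d., their sum has mean $u$, and $\mathbb E\sum_ic_i^2=1/(n\tau)$. Hence
$$\mathbb E\|P'u\|^2\le\mathbb E\Big\|u-\sum_ic_i\Phi(x_i')\Big\|^2+\lambda\,\mathbb E\sum_ic_i^2\le\frac{\Theta_0+\lambda}{n\tau}.$$
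Multiplying by $\tau^2$ and summing over an eigenbasis gives
$$\mathbb E\|P'T\|_{\rm HS}^2\le\Theta_0(\Theta_0+\lambda)/n.\tag{8}$$

**The second factor.** Let $(l_j,v_j)$ be orthonormal eigenpairs of $\Psi'^*\Psi'=\Theta_{X'}+\lambda I$. The vectors $\Psi'v_j/\sqrt{l_j}$ with $l_j\ge\gamma$ are orthonormal and lie in the range of $\Pi'$. Since $P\Psi=0$, we have $\|P\Psi'v_j\|\le\|(\Psi'-\Psi)v_j\|$. Therefore
$$\operatorname{tr}(\Pi\Pi')\ge\#\{j:l_j\ge\gamma\}-\|\Psi-\Psi'\|_{\rm HS}^2/\gamma .$$

Both projections have rank at most $n$, so $\|\Pi-\Pi'\|^2_{\rm HS}\le2n-2\operatorname{tr}(\Pi\Pi')$. By Lemma 3.1 and Jensen's inequality,
$$\mathbb E\|\Psi-\Psi'\|_{\rm HS}^2=\mathbb E\sum_i\|\Phi(x_i)-\Phi(x_i')\|^2\le n\,\omega(\eta).$$
It follows that
$$\mathbb E\|\Pi-\Pi'\|_{\rm HS}^2\le2n\big(p_\gamma+\omega(\eta)/\gamma\big).\tag{9}$$

Take expectations in (7), and apply Cauchy–Schwarz with (8) and (9). ∎

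### E.2. Proof of Corollary 4.2

For unit vectors, $1-\langle x,x'\rangle^j\le\min(2,\,j\|x-x'\|^2/2)$. We may therefore take
$$\omega(s)=\sum_j\theta_j\min(4,js).$$
This function is concave and nondecreasing, and it tends to zero with $s$. Hence $\omega(\eta)\to0$.

Fix an integer $q>A$. Let $\Theta^{\ge q}$ and $\mathcal K^{\ge q}$ keep the terms of degree at least $q$, and let $\bar\theta\ge\bar\kappa>0$ be their diagonal values. For independent uniform points,
$$\mathbb E\langle x,x'\rangle^{2q}\le(2q-1)!!/d^q\le(q/d)^q .$$

**The random design is well conditioned.** We have $\Theta_{X'}\succeq\Theta^{\ge q}_{X'}=\bar\theta(I+E)$, where $\mathbb E\|E\|_{\rm HS}^2\le n^2(q/d)^q$. At most $4\|E\|_{\rm HS}^2$ eigenvalues of $E$ lie below $-1/2$. Hence $p_{\bar\theta/2}\le4n(q/d)^q\to0$. The error term in Theorem 4.1, with $\gamma=\bar\theta/2$, therefore tends to zero.

**The variances stay bounded below.** Let $\Phi_q$ be a feature map of $\mathcal K^{\ge q}$, and let $T_q$ be its second-moment operator. Then $\operatorname{tr}T_q=\bar\kappa$ and $\|T_q\|_{\rm HS}^2\le\bar\kappa^2(q/d)^q$. For every $X$, the variance $\sigma^2_{\rm NN}(x|X)$ is at least the squared distance from $\Phi_q(x)$ to the span of the $n$ vectors $\Phi_q(x_i)$. So
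$$V_{\rm GP}(X)\ge V_{\rm NN}(X)\ge\bar\kappa-\sqrt n\,\|T_q\|_{\rm HS}=\bar\kappa-o(1).$$

The ratio in the corollary is thus at least $1-o(1)$. It is at most 1, because the first $n$ pool points are a random sample. ∎

## F. Proof of Theorem 4.3

Below, $c_1,C_1,C_2$ are positive absolute constants. View $X$ as a $d\times d$ matrix whose columns are the selected points. Put $S=XX^\top$, and define $S'$ from $X'$ in the same way. Then $\operatorname{tr}S=\operatorname{tr}S'=d$, and
$$V(X)=\tfrac1d\operatorname{tr}(I+S/\lambda)^{-j},$$
with $j=1$ for $V_{\rm GP}$ and $j=2$ for $V_{\rm NN}$.

**The rule.** Select the first $d/2$ pool points. Let $E$ be their span, which has dimension $d/2$ almost surely, and let $P_E$ be the projection onto it. Form $d/2$ disjoint groups of $M$ further pool points. From each group, select the point that minimizes $\|P_Ex\|^2$.

Given the first half, the points in the second half are i.i.d. Their law is invariant under orthogonal maps that preserve $E$, so their second-moment matrix is
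$$\frac{1-g}dP_E+\frac{1+g}dP_{E^\perp},\qquad g=\mathbb E\max_{i\le M}Z_i\in[0,1].$$
Here the $Z_i$ are independent copies of $1-2\|P_Ex\|^2$ with $x$ uniform.

Now expand $\operatorname{tr}S^2=\sum_{i,l}\langle x_i,x_l\rangle^2$. A pair from different halves contributes $(1-g)/d$ in expectation. A pair of distinct points from the second half contributes $(1+g^2)/d$. All other terms have the same expectation as for $X'$. Hence
$$\mathbb E\operatorname{tr}S'^2-\mathbb E\operatorname{tr}S^2\ge gd/2-g^2d/4\ge gd/4.\tag{10}$$

**The size of $g$.** The density of $Z_i$ is proportional to $(1-z^2)^{d/4-1}$. So $Z_i$ has the law of $G_{i1}/\|G_i\|$, where $G_i$ is standard Gaussian in dimension $d/2+1$.

Norms and directions of Gaussian vectors are independent. Therefore
$$\mathbb E\max_i(G_{i1})_+\le\mathbb E\max_i\|G_i\|\cdot\mathbb E\max_i(Z_i)_+ .$$
The left side is at least a constant times $\sqrt{\log M}$. Also $\mathbb E\max_i\|G_i\|\le\sqrt{d/2+1}+\sqrt{2\log M}\le3\sqrt d$.

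By symmetry and $M\ge2$, we have $\mathbb P(\max_iZ_i<-u)\le\frac12\mathbb P(\max_iZ_i>u)$ for all $u>0$. So $g\ge\frac12\mathbb E\max_i(Z_i)_+$, and
$$g\ge c_1\sqrt{\log M/d}.\tag{11}$$

**Higher-order terms.** Write
$$(1+u)^{-j}=1-ju+\tbinom{j+1}2u^2-h(u).$$
The function $h$ vanishes to second order at zero, and $0\le h'''\le24$ on $[0,\infty)$. Hence $0\le h'(u)\le12u^2$ there. For $s,s'\ge0$, it follows that
$$h(s'^2/\lambda)-h(s^2/\lambda)\le24\lambda^{-3}s'^5|s-s'| .$$

Couple $X$ and $X'$ by Lemma 3.1, and sum this inequality over their ordered singular values. By Mirsky's inequality, these singular values differ by at most $\|X-X'\|_{\rm HS}$ in $\ell_2$. The standard operator norm bound for matrices with independent uniform unit columns gives $\mathbb E\operatorname{tr}S'^5\le C_1d$. By Cauchy–Schwarz,
$$\frac1d\,\mathbb E\big[\operatorname{tr}h(S'/\lambda)-\operatorname{tr}h(S/\lambda)\big]\le\frac{24}{d\lambda^3}\sqrt{C_1d}\,\sqrt{d\eta}\le\frac{C_2}{\lambda^3}\sqrt{\frac{\log M}d},$$
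where we used $\eta=2\log(eM)/(d-2)$.

Combining this with (10) and (11) yields
$$\mathbb EV(X')-\mathbb EV(X)\ge\Big(\frac{c_1}{4\lambda^2}-\frac{C_2}{\lambda^3}\Big)\sqrt{\frac{\log M}d}.$$
The theorem follows with $\lambda_0=8C_2/c_1$ and $c=c_1/8$. ∎
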